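# Deterministic Finite-Time Synchronization of Pulse-Coupled Oscillators under Byzantine Attacks on Robust Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study pulse-coupled oscillators (PCOs) under Byzantine attacks, in the ideal model with identical frequencies, no delays and exact timing. Attackers may collude and may send different pulses to different neighbors. Like legitimate oscillators, they must separate their pulses on each link by more than σ, where σ is at most half a period. We propose a deterministic mechanism in which an oscillator knows only σ, its indegree, a bound $f$ on the number of its compromised in-neighbors, and a bound $N$ on the network size. Suppose that the legitimate oscillators induce an $(f+1)$-robust digraph. Then, from arbitrary phases and memory contents, they fire simultaneously with their natural period after $O(N^5\log(2+D_0/\sigma))$ periods, where $D_0$ is the spread of their auxiliary clock registers at start-up. This graph condition, imposed for every admissible attacker set, is also necessary for any deterministic mechanism that reaches free-running synchrony in finite time from arbitrary states. It admits networks of bounded degree. In comparison, the theorem of Wang and Wang for general connected topologies needs degree above $N/2$ and initial phases in a half circle, and gives asymptotic convergence.

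**Index Terms**—Pulse-coupled oscillators, Byzantine attacks, self-stabilization, finite-time synchronization, robust graphs.

## I. Introduction

Pulse-based synchronization aligns clocks by means of identical, content-free pulses. A receiver cannot tell who sent a pulse, so it cannot compare the reports of different neighbors or blacklist one of them. This makes resilience to compromised nodes harder to obtain than in packet-based networks.

Wang and Wang [1] considered stealthy attackers, whose pulses are more than half a period apart. For $N$ oscillators and network degree $d>\lfloor N/2\rfloor$, they proved asymptotic synchronization from a half circle against $\lfloor(d-\lfloor N/2\rfloor)/4\rfloor$ colluding attackers, or twice as many non-colluding ones. In [2] they obtained finite-time synchronization from arbitrary phases against fewer than $d-\lfloor 2N/3\rfloor$ attackers, provided that all oscillators start at the same instant. Iori and Ishii [3] brought graph robustness to the problem, and Yan and Ishii [4] extended their approach to unequal frequencies. The guarantee in [4] is asymptotic and needs a $(2f+1)$-robust graph and initial phases within a half circle. In distributed computing, Byzantine pulse synchronization from arbitrary states is well understood for fully connected networks with identifiable senders [5], [6].

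Each of these results needs either a dense network or nearly aligned initial phases. In this paper we remove both requirements. The contributions, all in the ideal timing model, are as follows:

1. We give a deterministic mechanism that synchronizes exactly and in finite time whenever the legitimate subgraph is $(f+1)$-robust. It needs bounds on $f$ and $N$, but no identifiers, common start or clean memory.
2. Its synchronization time is polynomial in $N$ and logarithmic in the start-up spread of the clock registers.
3. It tolerates attackers that treat each neighbor differently, subject only to the pulse separation that legitimate oscillators also obey.
4. For such attackers, we show that no deterministic mechanism reaches free-running synchrony in finite time from arbitrary states on a larger class of networks.

The analysis differs from that of [1], because arbitrary phases provide no containing arc that shrinks. Instead, unsynchronized oscillators use the timing of their pulses to agree approximately on real-valued clocks. These clocks schedule a short procedure that yields exact agreement. The main difficulty is that the signaling must eventually stop, while attackers can try to make some oscillators stop before others.

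Several ingredients come from earlier work. The graph condition and the propagation argument are from approximate Byzantine consensus [7], [8]. Firing upon $f+1$ pulses goes back to [9], and instantaneous firing cascades are used in [2]. Our clock update adapts the interval flooding of [10]. Our pulse trains follow the small-overlap principle of superimposed codes [11], and our levels resemble the grades of [12]. Starting a consensus routine from an approximate common signal is an idea used in [6].

Sec. II presents the mechanism, and Sec. III describes the attackers and the graph condition. Sec. IV proves synchronization, Sec. V proves necessity of the condition, and Sec. VI compares the result with earlier ones.

## II. A Self-Stabilizing Pulse-Based Synchronization Mechanism

Consider at most $N$ oscillators on a digraph without self-loops. All have natural period $T=2\pi$. Oscillator $i$ has indegree $d_i$ and is given an integer $f_i$ with $0\le f_i\le d_i$. A separation $\sigma\in(0,T/2]$ is fixed.

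As in the analysis of [1], [2], pulses arrive without delay, and simultaneous pulses are counted separately. A pulse may trigger a firing at the same instant, and simultaneous events are processed in causal order. A firing that is not triggered in this way is called *spontaneous*.

*Definition 1 (Perfect Synchronization):* The network is perfectly synchronized from time $t_s$ if there is a $\vartheta$ such that, after $t_s$, every legitimate oscillator fires spontaneously at the instants of $\vartheta+T\mathbb Z$ and at no other time.

The mechanism uses the constants
$$
\begin{gathered}
\delta=\sigma/4,\qquad \epsilon=\frac1{24N},\qquad H=37N,\\
R=6N^2+1,\qquad \Lambda=N(R+3)T,\qquad P=1200N^2\Lambda .
\end{gathered}
$$
We also fix $p\in(\sigma,\sigma+\sigma/(4N)]$ with $p/T$ rational, and $\kappa>0$ with $p,T\in\kappa\mathbb Z$. Put $\beta=\frac18\min\{\kappa,p-\sigma\}$.

Each oscillator records the pulses received in the last $\Lambda$ seconds and keeps the following variables:

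- an *offset* $\theta\in\mathbb R/T\mathbb Z$, so that its phase is $(t-\theta)\bmod 2\pi$;
- two past instants $L\le U$, which bracket the origin of an auxiliary clock;
- a *level* $h\in\{0,\dots,H\}$ and a *flag* $g\in\{0,\dots,N\}$;
- the starting time $s$ of its most recently booked *session*.

Instants are stored relative to the present, so no common clock is used.

An oscillator is *locked* if $h=H$ and *searching* otherwise. A locked oscillator has the *label* $m=(\theta,H,N)$, that is, offset $\theta$, level $H$ and flag $N$. The *train* of this label is $\Gamma(m)=\theta+T\mathbb Z$. A searching oscillator has the label $m=(L,U,\theta,h,g)$, whose train is
$$
\Gamma(m)=\{U+kp+\alpha2^{-k}+\gamma3^{-k}:\ k=0,1,2,\dots\}. \tag{1}
$$
Here, with $w=U-L$ and frac denoting the fractional part,
$$
\alpha=\beta\left(1+\frac{(N+1)h+g+w/(1+w)}{(N+1)H}\right),\qquad
\gamma=\beta\,\operatorname{frac}\!\left(\frac{\theta-U}{T}\right).
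$$
Thus $\alpha\in[\beta,2\beta)$, $\gamma\in[0,\beta)$, and the triple $(U,\alpha,\gamma)$ determines the label. The term $\alpha2^{-k}+\gamma3^{-k}$ lies in $(0,3\beta)$ and decreases strictly with $k$. Hence all gaps of (1) lie in $(\sigma,p)$.

Let $(m_1,\dots,m_r)$ be a list of labels with $r\le d_i$, repetitions allowed. The list is *confirmed* by oscillator $i$ at time $t$ if $(t-\Lambda,t]$ contains $R$ disjoint closed intervals of length $\sigma$, each containing $r$ different recorded pulses of which the $n$th lies on $\Gamma(m_n)$. The empty list is always confirmed. By Lemma 1 below, only finitely many lists are confirmed at any time.

Sessions use the following procedure.

---

**Procedure Agree$(x)$ for oscillator $i$**

1. Fire as soon as $f_i+1$ pulses have arrived from time $x-\delta$ on, or at time $x$ if that comes first. Let $y$ be the firing time.
2. For rounds $n=0,1,\dots,N-1$:
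   - if $n\ge1$, fire at $y+nT$;
   - at time $x+\delta+nT$, replace $y$ by the largest $v\in[y,x+\delta]$ for which at least $f_i+1$ pulses arrived in $[v+nT,\,x+\delta+nT]$, if such a $v$ exists.
3. Return $y$.

---

**Self-Stabilizing Synchronization Mechanism (Mechanism 1)**

1. *Firing.* Oscillator $i$ fires at the points of the train of its current label, except as stated in step 3. Any firing within $\sigma$ seconds of its previous firing is suppressed.

2. *Updates.* Every $\Lambda$ seconds it performs the following steps.

   a) Let $\hat U$ be the maximum of $U$ and of the numbers $\min_n U(m_n)$, over all confirmed lists of $f_i+1$ searching labels. Let $\hat L$ be the minimum of $L$ and of the numbers $\max_n L(m_n)$, over the same lists. Set
   $$
   L^+=\hat L+\epsilon(\hat U-\hat L),\qquad U^+=\hat U-\epsilon(\hat U-\hat L). \tag{2}
   $$

   b) For $k\ge1$, call $(\vartheta,k)$ *witnessed* if some confirmed list consists of $f_i+1$ labels with offset $\vartheta$ and flag at least $k$. If a pair is witnessed, take one with the largest $k$, breaking ties by the smallest resulting phase, and set $(\theta^+,g^+)=(\vartheta,k-1)$. Otherwise set $(\theta^+,g^+)=(\theta,0)$.

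   c) If $\theta^+=\theta$, let $h^+$ be the largest $k$ with $1\le k\le\min\{h+1,H\}$ such that some confirmed list consists of $d_i-f_i$ labels with offset $\theta$ and level at least $k-1$. If $\theta^+\ne\theta$ or there is no such $k$, set $h^+=0$. If $h^+\ge3N$, change $g^+$ to $N$.

   d) Let $t$ be the current time. If some $s'\in(U^++P\mathbb Z)\cap(t,t+2\Lambda]$ satisfies $s'\ge s+P/2$, set $s=s'$.

3. *Sessions.* If the oscillator is searching at time $s$, it opens a session.

   a) It saves $\bar\theta=\theta$ and $\bar h=h$.

   b) It suspends its train during $[s+T,s+\Lambda]$. Within this interval it runs
   $$
   y=\mathrm{Agree}(s+3T),\qquad
   y'=\mathrm{Agree}\Big(y+(N+1)T+\delta\operatorname{frac}\big((\bar\theta-y)/T\big)\Big).
   $$

   c) If $\bar h<12N$, it replaces $\bar\theta$ by
   $$
   y+\frac T\delta\big(y'-y-(N+1)T\big)\pmod T. \tag{3}
   $$

   d) Its three updates in $[s+\Lambda,s+4\Lambda)$ are *forced*: steps 2b and 2c are replaced by $(\theta^+,h^+,g^+)=(\bar\theta,0,0)$.

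---

The value of a variable at time $t$ means its value before any update at $t$. For $t\ge\Lambda$, it is therefore the result of the unique update in $[t-\Lambda,t)$.

At time $0$ the state is arbitrary, subject to the ranges above, $L\le U\le0$ and $s\le2\Lambda$. The update timers need not be aligned, the records may be any finite records, and sessions may be in progress with arbitrary internal values. Of such a session we use only that it emits at most $2N$ pulses and ends on schedule.

*Remark 1:* Legitimate pulses are always more than $\sigma$ apart. For $\sigma=T/2$, the pulse-counting detector of [1] therefore raises no false alarm, and stealthiness has the same meaning as in [1].

## III. Byzantine Attacks and the Condition on the Topology

Let $\mathcal N_L\ne\emptyset$ be the set of legitimate oscillators. We assume that each $i\in\mathcal N_L$ has at most $f_i$ compromised in-neighbors.

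Attackers know the entire state of the network and may collude. On each outgoing edge separately, an attacker may send any sequence of pulses that are more than $\sigma$ apart. With $\sigma=T/2$ this includes the colluding and non-colluding attackers of [1]. With small $\sigma$ it includes the attackers of [2], which are limited only by the bit rate.

*Definition 2:* A nonempty set $S\subseteq\mathcal N_L$ is *cohesive* if every $i\in S$ has at most $f_i$ in-neighbors in $\mathcal N_L\setminus S$.

*Condition 1:* Any two cohesive sets intersect.

For $f_i=\min\{f,d_i\}$, Condition 1 says that the legitimate subgraph is $(f+1)$-robust [8]. Requiring it for every set of at most $f$ attackers gives the condition of [7].

We next determine what can be learned from anonymous pulses under these attacks.

**Lemma 1.** *The trains of two different labels have at most two common points.*

*Proof.* Trains of different locked labels are disjoint. The points of a locked train are all congruent modulo $\kappa$, while those of (1) are pairwise incongruent. So a locked train and a searching train share at most one point.

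Now take two searching labels with parameters $(U,\alpha,\gamma)$ and $(U',\alpha',\gamma')$. If a common point has indices $k$ and $k'$, then $|U-U'-(k'-k)p|<3\beta<p/2$. Hence $n=k'-k$ is the same for all common points, and $k$ is a zero of
$$
(U-U'-np)+(\alpha-\alpha'2^{-n})2^{-k}+(\gamma-\gamma'3^{-n})3^{-k}.
$$
By Rolle's theorem, three zeros force all three coefficients to vanish. Since $\alpha,\alpha'\in[\beta,2\beta)$, this gives $n=0$, and then the labels are equal. ∎

**Lemma 2.** *Suppose that a legitimate oscillator $i$ confirms $(m_1,\dots,m_r)$ at time $t\ge\Lambda$. Then it has distinct in-neighbors $j_1,\dots,j_r$ such that every legitimate $j_n$ held the label $m_n$ at some time in $W=(t-\Lambda,t]$. In particular, if $r=f_i+1$, one of the listed labels was held by a legitimate oscillator during $W$.*

*Proof.* During $W$, each legitimate in-neighbor holds at most two labels and emits at most $2N$ pulses of Agree. Call an instant *bad* if it carries such a pulse of Agree, or if it lies both on the train of a listed label and on the train of a different label held during $W$ by a legitimate in-neighbor. By Lemma 1, there are at most $2N^2+2\cdot N\cdot2N<R$ bad instants.

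So one of the $R$ confirming intervals contains no bad instant. It has length $\sigma$, so its $r$ pulses come from distinct senders. If the $n$th sender is legitimate, its pulse lies both on its own train and on $\Gamma(m_n)$. The instant is not bad, so the sender's label is $m_n$. ∎

An oscillator that opens a session at time $s$ is *busy* during $[s+T,s+4\Lambda]$. A subinterval of $[0,\infty)$ is *calm* if no legitimate oscillator is busy at any of its points. In a calm interval no train is suspended and no update is forced.

**Lemma 3.** *Let $W=(t-\Lambda,t]$ be calm, and let $J$ be a set of legitimate in-neighbors of $i\in\mathcal N_L$. Suppose that all locked labels held during $W$ by members of $J$ have the same offset. Then there is a $\tau\in W$ such that $i$ confirms at time $t$ the list of labels held by the members of $J$ at time $\tau$.*

*Proof.* Members of $J$ make at most $N-1$ updates in $W$. Hence their labels are constant on some $(t_1,t_2)\subseteq W$ of length $\Lambda/N=(R+3)T$. Their trains begin before $t_1+\sigma$ and have gaps above $\sigma$. So each member fires at every point of its train in $(t_1+\sigma,t_2)$.

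Let $\vartheta$ be the offset of the locked members, or any offset if there are none. At least $R$ points $u\in\vartheta+T\mathbb Z$ lie in $(t_1+2\sigma,t_2-\sigma)$. Fix one, and consider the intervals $[v,v+\sigma]$ with $v\in[u-\sigma/2,u]$. Each contains a pulse of every locked member.

Such an interval misses the train of a searching member only if $v\in(c,c+p-\sigma)$ for a point $c$ of that train. These exceptional intervals are more than $\sigma/2$ apart, so one member excludes a set of $v$ of measure at most $\sigma/(4N)$. All members together exclude measure less than $\sigma/2$. Thus some $[v,v+\sigma]$ contains a pulse of every member of $J$.

The intervals obtained for different $u$ are disjoint, because $3\sigma/2<T$. ∎

## IV. Finite-Time Synchronization under Byzantine Attacks

Condition 1 is assumed throughout this section. We first show that Agree turns approximate agreement into exact agreement.

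**Lemma 4.** *Suppose that all legitimate oscillators run Agree with inputs $x_i$ that differ by at most $\delta$. Suppose also that they emit no other pulses in $[\min x_i-T,\ \min x_i+NT]$. Then they all return the same value, and it lies in $[\min x_i,\max x_i]$.*

*Proof.* Put $a=\min x_i$. No firing is suppressed, since $T-2\delta>\sigma$. Every counting window has length at most $2\delta<\sigma$, so any $f_i+1$ pulses that $i$ counts in one window include a legitimate pulse. Consequently the first legitimate firing is spontaneous, and all firings of step 1 lie in $[a,\max x_i]$.

Let $y^*$ be the latest firing time in step 1, and let $C$ be the set of legitimate oscillators that fire then. A member $i$ of $C$ received at most $f_i$ pulses in $[x_i-\delta,y^*)$. Since $x_i-\delta\le a$, every legitimate oscillator outside $C$ fired in that interval. Hence $C$ is cohesive.

In step 2 the values $y$ never decrease. They never exceed $y^*$, because each counted group contains a legitimate pulse. Let $X$ be the set of legitimate oscillators with $y<y^*$ at the start of a round. It is disjoint from $C$, so it is not cohesive. If $X\ne\emptyset$, some $i\in X$ therefore has $f_i+1$ legitimate in-neighbors with value $y^*$, and it adopts $y^*$ in that round. After $N$ rounds, $X$ is empty. ∎

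Next we analyze the auxiliary clocks. For $t\ge\Lambda$, let $I(t)$ be the smallest interval containing $[L_j(\tau),U_j(\tau)]$ for all $j\in\mathcal N_L$ and $\tau\in[t-\Lambda,t]$. Let $D(t)$ be its length. The *start-up spread* is $D_0=D(\Lambda)$, which is always finite.

**Lemma 5.** *For $t'\ge t\ge\Lambda$ we have $I(t')\subseteq I(t)$. If, in addition, $[t,t+4N\Lambda]$ is calm and all legitimate oscillators are searching throughout it, then $D(t+4N\Lambda)\le0.99\,D(t)$.*

*Proof.* By Lemma 2, every list used in step 2a contains a label held by a legitimate oscillator in the preceding $\Lambda$ seconds. By induction over the updates, $[\hat L,\hat U]\subseteq I(t)$ at every legitimate update from time $t$ on. This proves the first claim.

For the second claim, assume $D(t)>0$ and rescale the values of $L$ and $U$ so that $I(t)=[0,1]$. The sets $\{j\in\mathcal N_L:U_j(t)<1/2\}$ and $\{j\in\mathcal N_L:L_j(t)>1/2\}$ are disjoint, so one of them contains no cohesive set. Step 2a is symmetric under reflection, so we may assume that it is the first. Put
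$$
t_n=t+2n\Lambda,\qquad X_n=\{j\in\mathcal N_L:\ U_j(t_n)<1/2-3n\epsilon\}.
$$

By (2), every update satisfies $U^+\ge\hat U-\epsilon\ge U-\epsilon$. So a legitimate $j\notin X_n$ has $U_j\ge1/2-(3n+2)\epsilon$ throughout $[t_n,t_{n+1}]$. In particular $X_{n+1}\subseteq X_n$.

If $n<N$ and $X_n\ne\emptyset$, then $X_n$ is not cohesive, so some $i\in X_n$ has $f_i+1$ legitimate in-neighbors outside $X_n$. By Lemma 3, its update in $[t_n+\Lambda,t_{n+1})$ has $\hat U\ge1/2-(3n+2)\epsilon$. Thus $i\notin X_{n+1}$. It follows that $X_N=\emptyset$, and that all legitimate oscillators have $U_j\ge1/2-6N\epsilon=1/4$ on $[t_N,t_{2N}]$.

Let $\ell_n=\min I(t_n)$. All values that define $I(t_{n+1})$ come from updates in $[t_n,t_{n+1})$. For $N\le n<2N$, (2) therefore gives $\ell_{n+1}\ge(1-\epsilon)\ell_n+\epsilon/4$. Hence
$$
\ell_{2N}\ge\tfrac14\big(1-(1-\epsilon)^N\big)\ge\tfrac14\Big(1-\frac1{1+N\epsilon}\Big)=\frac1{100}.\qquad∎
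$$

The next three lemmas concern offsets and levels. We call the network *unanimous on $\vartheta$ at time $t\ge\Lambda$* if all legitimate offsets equal $\vartheta$ throughout $[t-\Lambda,t]$.

**Lemma 6.** *Suppose that the network is unanimous on $\vartheta$ at time $t$.*

*a) All legitimate offsets remain $\vartheta$ until a forced update installs a different one.*

*b) If $[t,t']$ is calm and $0\le n\le H$, then all legitimate levels are at least $n$ on $[t+2n\Lambda,t']$.*

*c) If $[t,t+75N\Lambda]$ is calm, then the network is perfectly synchronized from time $t+75N\Lambda$.*

*Proof.* a) By Lemma 2, no other offset can be witnessed while all legitimate offsets equal $\vartheta$.

b) The case $n=0$ is trivial. Assume the claim for some $n<H$, and consider an update of $i$ in $[t+(2n+1)\Lambda,t']$. Oscillator $i$ has at least $d_i-f_i$ legitimate in-neighbors. By Lemma 3, it confirms $d_i-f_i$ labels with offset $\vartheta$ and level at least $n$. Step 2c then gives $h^+\ge n+1$, which proves the claim for $n+1$.

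c) By b), all legitimate oscillators are locked from $t+74N\Lambda$ on, for as long as the calm lasts. The calm can end only $T$ seconds after a searching oscillator opens a session, so it never ends. All legitimate oscillators therefore follow the train $\vartheta+T\mathbb Z$ forever. ∎

A positive level results only from an update that keeps the offset and raises the level by at most one. We will use this in the following form.

(∗) *If an oscillator has offset $\vartheta$ and level at least $k+n$, where $k,n\ge0$, then $n$ updates earlier it had offset $\vartheta$ and level at least $k$.*

**Lemma 7.** *Let $k\ge0$. Suppose that a legitimate oscillator has offset $\vartheta$ and level at least $k+3N$ at time $t\ge2N\Lambda$. Then all members of some cohesive set have offset $\vartheta$ and level at least $k$ at time $t-2N\Lambda$.*

*Proof.* For $0\le n\le N$, put $t_n=t-2n\Lambda$. Let $A_n$ be the set of legitimate oscillators with offset $\vartheta$ and level at least $k+3(N-n)$ at time $t_n$. Then $A_0\ne\emptyset$, and $A_n\subseteq A_{n+1}$ by (∗).

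Take $n<N$ and $j\in A_n$, and apply Lemma 2 to the list used in step 2c at the last update of $j$ before $t_n$. All but at most $f_j$ of its legitimate in-neighbors had offset $\vartheta$ and level at least $k+3(N-n)-1$ at some time in $(t_{n+1},t_n)$. At most two of their updates lie between $t_{n+1}$ and that time. By (∗), they belong to $A_{n+1}$.

There are at most $N$ oscillators, so $A_n=A_{n+1}$ for some $n<N$. This set is cohesive and is contained in $A_N$. ∎

**Lemma 8.** *Suppose that $[t-9N\Lambda,t]$ is calm and that a legitimate oscillator has offset $\vartheta$ and level at least $12N$ at time $t$. Then the network is unanimous on $\vartheta$ at time $t$.*

*Proof.* Put $t'=t-2N\Lambda$ and $t_0=t'-2N\Lambda$. By Lemma 7 and (∗), there is a cohesive set $C$ whose members have offset $\vartheta$ and level at least $3N$ throughout $[t'-6N\Lambda,t']$. By step 2c, their flags equal $N$ there.

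*Part I (Only $\vartheta$ carries positive flags).* Suppose that a legitimate label at time $\tau\in[t_0,t']$ has offset $\vartheta'$ and a positive flag. If its level is below $3N$, the flag came from step 2b. By Lemma 2, a legitimate label with offset $\vartheta'$ and a larger flag then existed less than $2\Lambda$ seconds earlier.

Flags are at most $N$. Repeating this step, we reach a legitimate label with offset $\vartheta'$ and level at least $3N$ at a time in $(\tau-2N\Lambda,\tau]$. By Lemma 7, a cohesive set has offset $\vartheta'$ at some time in $[t'-6N\Lambda,t']$. It meets $C$, so $\vartheta'=\vartheta$. By Lemma 2, only $\vartheta$ can be witnessed at updates in $[t_0+\Lambda,t']$.

*Part II (The offset $\vartheta$ spreads).* Let $C_0=C$. Obtain $C_{n+1}$ from $C_n$ by adding each legitimate $i$ that has at least $f_i+1$ in-neighbors in $C_n$. The set $\mathcal N_L\setminus C_n$ is disjoint from $C$ and so is not cohesive. Hence $C_n$ grows until it equals $\mathcal N_L$, and $C_{N-1}=\mathcal N_L$.

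We claim that for $n\le N-1$, the members of $C_n$ have offset $\vartheta$ and flag at least $N-n$ on $[t_0+2n\Lambda,t']$. This holds for $n=0$. Assume it for some $n<N-1$, and let $i\in C_{n+1}\setminus C_n$. By Lemma 3, the pair $(\vartheta,N-n)$ is witnessed at every update of $i$ in $[t_0+(2n+1)\Lambda,t']$. By Part I, each such update yields offset $\vartheta$ and flag at least $N-n-1$. This proves the claim.

Taking $n=N-1$ gives unanimity at $t'$, and Lemma 6a extends it to $t$. ∎

We can now state the main result.

**Theorem 1.** *Consider at most $N$ PCOs under the attacks of Sec. III. Suppose that every legitimate oscillator $i$ has at most $f_i$ compromised in-neighbors and that Condition 1 holds. Then, from every initial state, Mechanism 1 achieves perfect synchronization by time*
$$
c\,N^5\,T\log(2+D_0/\sigma),
$$
*where $D_0$ is the start-up spread and $c$ is an absolute constant.*

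*Proof.* Part I aligns the auxiliary clocks. Part II shows that the sessions then become aligned. Part III shows that one aligned session produces unanimity.

*Part I (The clocks converge unless the network synchronizes).* Take an interval of length $P/4$ that begins at or after $\Lambda$. Sessions of one oscillator start at least $P/2$ apart, so the interval meets at most one busy period of each oscillator. Divide it into $3N$ closed blocks of length $100N\Lambda$. A busy period meets at most two blocks, so some block $[b,b+100N\Lambda]$ is calm.

If a legitimate oscillator is locked at some time in $[b+9N\Lambda,b+13N\Lambda]$, then Lemmas 8 and 6c give perfect synchronization before the block ends. Otherwise, by Lemma 5, $D$ shrinks by the factor $0.99$.

We may therefore assume that $D(t_a)\le\delta$, where
$$
t_a=\Lambda+\frac P4\,\big\lceil100\ln(1+D_0/\delta)\big\rceil .
$$

*Part II (The sessions align).* Let $s^*$ be the first point of $\min I(t_a)+P\mathbb Z$ at or after $t_a+P$. A starting time booked before $t_a$ is at most $t_a+2\Lambda$. By Lemma 5, one booked later lies in $[s^*,s^*+\delta]+P\mathbb Z$. Thus all starting times before $s^*$ are at most $s^*-P+2\Lambda$.

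It follows that every legitimate $i$ books exactly one starting time $s_i\in[s^*,s^*+\delta]$, at the latest at its update in $[s^*-\Lambda,s^*)$. Its next starting time is at least $s^*+P$. Hence both
$$
[s^*-40N\Lambda,\ s^*+\delta]\qquad\text{and}\qquad[s^*+5\Lambda,\ s^*+P]
$$
are calm.

*Part III (The network is unanimous at $s^*+4\Lambda$).* We distinguish two cases.

*Case 1: some legitimate $j$ is locked at $s_j$.* Put $t=s^*-24N\Lambda$. By (∗), the level of $j$ at time $t$ is at least $37N-24N-1\ge12N$. By Lemma 8, the network is unanimous on some $\vartheta$ at time $t$. By Lemma 6b, all legitimate levels are at least $12N$ on $[s^*,s^*+\delta]$.

So every oscillator that opens a session saves $\bar\theta=\vartheta$ and keeps it in step 3c, whatever Agree returns. All forced updates install $\vartheta$, and unanimity persists by Lemma 6a.

*Case 2: every legitimate $i$ is searching at $s_i$.* Then all legitimate oscillators open sessions, and all their trains are suspended on $[s^*+T+\delta,s^*+\Lambda]$. Since $\Lambda\ge10NT$, Lemma 4 applies to the first run of Agree, which returns a common value $y$. The second inputs then differ by less than $\delta$, and Lemma 4 gives a common value $y'$. So (3) has the same value $\vartheta^*$ for all legitimate oscillators.

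If all saved levels are below $12N$, all legitimate oscillators set $\bar\theta=\vartheta^*$. If some saved level is at least $12N$, then by Lemmas 8 and 6a all saved offsets equal one value $\vartheta$. The second inputs then coincide, so $y'$ equals that input and $\vartheta^*=\vartheta$.

In both situations every forced update installs $\vartheta^*$. Each legitimate oscillator makes its first forced update before $s^*+3\Lambda$, and its next unforced update no earlier than $s^*+4\Lambda$. Hence the network is unanimous at $s^*+4\Lambda$.

In both cases, Lemma 6a carries unanimity to $s^*+5\Lambda$. Lemma 6c then gives perfect synchronization from time $s^*+80N\Lambda\le t_a+3P$. Since $P\le12000N^5T$, the stated bound follows. ∎

*Remark 2:* Case 1 is the reason for running Agree twice. A locked oscillator takes no part in a session, so oscillators with high levels must ignore its outcome. Attackers may keep some levels just above the threshold and others just below it. The second run ensures that ignoring and accepting the outcome then give the same offset.

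*Remark 3:* If the records are initially empty, the proof of Lemma 2 also covers the first updates. In that case $D_0$ is the spread of the registers at time $0$. For example, take arbitrary initial phases $\phi_i(0)\in[0,2\pi)$ and $L_i=U_i=-\phi_i(0)$. Then $D_0\le T$, and synchronization against stealthy attackers takes $O(N^5)$ periods.

Theorem 1 yields a degree condition in the form used in [1].

**Corollary 1.** *Consider exactly $N$ PCOs with minimum indegree $d$, of which $M\le(2d-N+1)/3$ are attackers as in Sec. III. Then the conclusion of Theorem 1 holds with $f_i=\lfloor(2d_i-N+1)/3\rfloor$.*

*Proof.* We have $M\le f_i\le d_i$. Suppose that two cohesive sets are disjoint. The smaller one, $S$, has $|S|\le(N-M)/2$. Any $i\in S$ satisfies $d_i\le|S|-1+M+f_i$. Therefore $2d_i\le N+3f_i-2\le2d_i-1$, a contradiction. ∎

*Remark 4:* Condition 1 does not require density. Let $f\ge1$, place $N\ge3f+1$ oscillators at the points $1,\dots,N$, and link those at distance at most $3f$. All degrees are at most $6f$. Take $f_i=f$ and any attacker set allowed by Sec. III.

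The first legitimate oscillator lies in the clique $K=\{1,\dots,3f+1\}$, so $K$ contains $n\ge2f+1$ legitimate oscillators. A legitimate oscillator outside $K$ has at least $2f\ge f+1$ earlier legitimate neighbors, so the first member of any cohesive set lies in $K$. That set then contains at least $n-f>n/2$ legitimate members of $K$. Hence Condition 1 holds. For fixed $f$, the number of attackers can be proportional to $N$.

## V. Necessity of the Condition on the Topology

In this section, a *mechanism* assigns to each oscillator a deterministic, time-invariant state machine. The machine is driven by the received pulses, and its own pulses are more than $\sigma$ apart. It may depend on the whole graph and on the position of the oscillator in it.

**Theorem 2.** *Fix a digraph on $N$ oscillators and an integer $0\le f<N$. Let $\mathcal F$ be either the family of all sets of at most $f$ oscillators, or the family of all proper subsets $F$ such that every oscillator outside $F$ has at most $f$ in-neighbors in $F$. Under the attacks of Sec. III, the following are equivalent:*

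*a) Some mechanism achieves perfect synchronization in finite time from every initial state, for every attacker set in $\mathcal F$.*

*b) Condition 1 holds with $f_i=\min\{f,d_i\}$ for every attacker set in $\mathcal F$.*

*Proof.* Theorem 1 shows that b) implies a). Conversely, assume a), and suppose that some $F\in\mathcal F$ leaves disjoint cohesive sets $A$ and $B$. Put $c_i=T/4$ for $i\in A$ and $c_i=3T/4$ for $i\in B$. Let $O_i$ be the set of legitimate in-neighbors of $i$ outside its own set. Then $|O_i|\le f$, so $O_i\in\mathcal F$.

Fix $i\in A\cup B$, and consider the network in which the attacker set is $O_i$ instead of $F$. Call an execution on $[0,t)$ *final* if the attackers are silent during $[t-T,t)$ and the following holds in every continuation: from time $t$ on, all legitimate oscillators fire spontaneously at the times $t+c_i+kT$, $k\ge0$, and at no others.

Suppose that no final execution exists. Starting from any finite execution, keep the attackers silent for at least $T$ seconds and until the network is perfectly synchronized. Stop at a time $t$ such that all legitimate oscillators fired at $t+c_i-T$. This execution is not final, so some continuation violates the pattern. Follow it past the violation, and repeat. The resulting infinite execution never becomes perfectly synchronized, which contradicts a).

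So a final execution exists. Let $z_i$ be the state of oscillator $i$ at its end.

Return to the attacker set $F$, and start each $i\in A\cup B$ in state $z_i$. Let its compromised in-neighbors send it pulses exactly at the times $c_i+kT$. Suppose that some member $i$ of $A\cup B$ departs from the pattern of spontaneous firings at $c_i+kT$, and take the first departure in temporal and causal order.

Until then, the in-neighbors of $i$ outside $O_i$ have followed that pattern, and those in $O_i$ have sent pulses more than $\sigma$ apart. Up to a time shift, $i$ receives the same input in a continuation of its final execution, where it does not depart. This is a contradiction. Hence $A$ and $B$ fire half a period apart forever, contrary to a). ∎

## VI. Comparison with Existing Results

Table 1 lists the conditions of the closest results. There, $M$ is the total number of attackers and $f$ bounds the number of attackers among the in-neighbors of a legitimate oscillator.

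**Table 1.** Conditions for synchronization under attack.

| Result | Topology and attackers | Initial condition | Convergence |
|---|---|---|---|
| [1], colluding | $d>\lfloor N/2\rfloor$, $M\le\lfloor(d-\lfloor N/2\rfloor)/4\rfloor$ | half circle | asymptotic |
| [1], non-colluding | $d>\lfloor N/2\rfloor$, $M\le2\lfloor(d-\lfloor N/2\rfloor)/4\rfloor$ | half circle | asymptotic |
| [2] | $M<d-\lfloor2N/3\rfloor$ | any phases, common start | finite time |
| [4] | $(2f+1)$-robust network | within a half circle | asymptotic |
| Theorem 1 | $(f+1)$-robust legitimate subgraph | any phases and memory | finite time |
| Corollary 1 | $M\le(2d-N+1)/3$ | any phases and memory | finite time |

The two bounds of [1] are at most $(2d-N+1)/8$ and $(2d-N+1)/4$, and the bound of [2] implies $3M\le2d-N-2$. Corollary 1 therefore covers all three. For the example of [1], with $N=30$ and $d=24$, it tolerates six colluding attackers, compared with two in [1] and three in [2].

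A $(2f+1)$-robust network satisfies Condition 1, because a member of a cohesive set has at most $2f$ in-neighbors outside that set. The converse fails: for $f\ge1$, the complete graph on $3f+1$ oscillators satisfies Condition 1 but is not $(2f+1)$-robust.

These gains have a cost. Mechanism 1 is more complex than the earlier mechanisms, and its time bound is much larger than that of [2] on dense networks. It relies on exact pulse timing and unbounded real registers, and we make no claim under delays, noise or the unequal frequencies treated in [4]. It also needs a bound on $N$, which the second mechanisms of [1] and [2] avoid.

## VII. Conclusions

In the ideal timing model, we have determined the networks on which deterministic pulse coupling can reach perfect synchronization from arbitrary states, against rate-limited attackers that treat each neighbor separately. The condition is the one known for iterative approximate Byzantine consensus. Given bounds on the network size and on the number of compromised in-neighbors, one anonymous mechanism works on all these networks, in time polynomial in $N$ and logarithmic in the start-up spread. We leave open whether the dependence on that spread can be removed, and what can be guaranteed with finite timing precision.
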